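\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\F{\mathcal{F}}
\def\md{\boldsymbol{\tau}}
\def\wto{\rightharpoonup}
\def\xx{\mathsf{x}}
\newcommand{\conc}{\mathbin{\frown}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{as}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Time-Delay Systems with Mixed Delays:\\
A Short Proof of Bounded Reachability under Weak-* Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time-delay system whose solutions all exist for all future times may still reach an unbounded set, in bounded time, from a bounded set of initial conditions. Haimovich and Mancilla-Aguilar proved that this cannot occur for time-varying systems with discrete and distributed delays if the dynamics are Lipschitz on bounded sets and satisfy two weak-* continuity conditions, and if all essentially bounded initial conditions are admitted. This note gives a short, self-contained proof of their theorem, including its form for a fixed initial time, horizon and ball of initial conditions, under slightly weaker hypotheses. The proof consists of one application of dominated convergence, one comparison with an exponential, and the extraction of a weakly-* convergent subsequence. It needs no metric for the weak-* topology, no uniformity over time shifts, and no auxiliary truncated system.
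\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Reachability Sets under Mixed Delays}

The state of a time-delay system is a segment of its past trajectory, so a bounded set of initial states need not be relatively compact in norm. Two properties must then be told apart. Forward completeness (FC) says that each solution exists for all future times. Boundedness of reachability sets (BRS) says that, in addition, the solutions starting in a bounded set have a common bound on each compact time interval.

The two properties coincide for time-invariant, locally Lipschitz ordinary differential equations \cite{LSW96}. With delays, the answer depends on which initial conditions are admitted. For continuous ones, FC does not imply BRS \cite{MH24}. For time-invariant systems without inputs and with dynamics Lipschitz on bounded sets, the implication holds in H\"older and Sobolev spaces, by a compactness argument \cite{KPCW22}. For essentially bounded initial conditions, it was proved in \cite{BCMW24} for time-invariant, locally Lipschitz systems with finitely many discrete delays, by reduction to \cite{LSW96}. Distributed delays were left open there.

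Haimovich and Mancilla-Aguilar \cite{HM26} treated time-varying systems with both kinds of delay,
\begin{align*}
  \dot x(t)=f\big(t,x(t),x(t-\tau_1),\ldots,x(t-\tau_\ell),x_t\big),
\end{align*}
where $f$ is Lipschitz on bounded sets and satisfies one weak-* continuity condition for each kind of delay. Their main result \cite[Theorem~III.11]{HM26} states that if the solutions from a ball of $\R^n\times L^\infty$ all exist up to a common time greater than $T$, then they are uniformly bounded up to time $T$. Hence FC and BRS are equivalent for these systems. Theirs appears to be the only proof available. Most of its work goes into showing that the distributed-delay term converges uniformly in time along a weakly-* convergent sequence of initial conditions, and into building a truncated system to which Gronwall's inequality can be applied.

The contribution of this note is a proof in which neither step occurs. The distributed-delay term is only ever integrated, so it is enough that it converge at almost every \emph{fixed} time, and this is immediate from the hypothesis. Truncation is avoided by looking at the first time at which the distance between two solutions reaches an exponential.

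The use of weak-* compactness, and the splitting of the error into a Lipschitz, a distributed and a discrete part, are taken from \cite{HM26}, although no result of that paper is used. The other tools are classical. Measuring a perturbation through its time integral goes back to averaging theory \cite{KK55}; see \cite{Art75} for a general treatment, \cite[Appendix~C]{Son98} for the version along a fixed trajectory that is used in control theory, and \cite{LNO19} for delay equations with continuous initial conditions. The first-crossing argument is standard for integral inequalities \cite{Wal70}.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:system} describes the system. Section~\ref{sec:FCandBRS} contains the whole proof, followed by a comparison with that of \cite{HM26}. Section~\ref{sec:conclusions} concludes. The appendix gives two complements on which the proof does not depend.

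\subsection{Notation}
\label{sec:notation}

The notation mostly follows \cite{HM26}. The delays are $0=\tau_0<\tau_1<\cdots<\tau_\ell=\md$. Vectors carry the maximum norm $|\cdot|$. The symbols $L^1$ and $L^\infty$ denote the Lebesgue spaces of functions $[-\md,0]\to\R^n$, and $\|\cdot\|$ is the norm of $L^\infty$. Each $\phi\in L^\infty$ is represented by a function with $|\phi(r)|\le\|\phi\|$ for every $r$. The closed balls of radius $R$ about the origin in $\R^m$ and $L^\infty$ are $B_R^m$ and $B_R^{L^\infty}$.

Given an initial time $t_0$ and a function $x$ on an interval starting at $t_0$, the concatenation $\xx=\phi\conc x$ equals $\phi(t-t_0)$ for $t\in[t_0-\md,t_0)$ and $x(t)$ for $t\ge t_0$. Its history at time $t$ is $\xx_t(r)=\xx(t+r)$, $r\in[-\md,0]$, and $\xx(t-\tau_{0:\ell})$ stands for $(\xx(t-\tau_0),\ldots,\xx(t-\tau_\ell))$.

\section{System and Solutions}
\label{sec:system}

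For $f:\R_{\ge0}\times\R^{(\ell+1)n}\times L^\infty\to\R^n$, $t_0\ge0$ and $(\xi,\phi)\in\R^n\times L^\infty$, the system under study is
\begin{equation}
  \label{eq:system}
  \begin{split}
    \dot x(t)&=f(t,\xx(t-\tau_{0:\ell}),\xx_t),\qquad t\ge t_0,\\
    \xx&=\phi\conc x,\qquad x(t_0)=\xi .
  \end{split}
\end{equation}
For any continuous $x$, whether or not it solves \eqref{eq:system}, write
\begin{align*}
  F_\phi x(t):=f(t,\xx(t-\tau_{0:\ell}),\xx_t),\qquad \xx=\phi\conc x .
\end{align*}
Another representative of $\phi$ changes $F_\phi x$ only on a set of measure zero. The following is \cite[Assumption~II.5]{HM26}.

\begin{as}
\label{as:Lip}
The function $f$ has these properties.
\begin{enumerate}[i)]
\item For all $R,T>0$ there is $L=L(R,T)\ge0$ such that, for almost every $t\in[0,T]$, the inequality
\begin{multline*}
  |f(t,\zeta,\phi)-f(t,\eta,\psi)|\\
  \le L\max\{|\zeta-\eta|,\|\phi-\psi\|\}
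\end{multline*}
holds for all $\zeta,\eta\in B_R^{(\ell+1)n}$ and $\phi,\psi\in B_R^{L^\infty}$.
\item $f(\cdot,0,0)$ is essentially bounded on compact intervals.
\item $F_\phi x$ is measurable whenever $0\le t_0<T$, $\phi\in L^\infty$ and $x:[t_0,T]\to\R^n$ is continuous.
\end{enumerate}
\end{as}

Under this assumption, $F_\phi x$ is locally integrable. A \emph{solution} from $(\xi,\phi)$, on an interval $J$ with least element $t_0$, is a continuous $x:J\to\R^n$ such that
\begin{align}
  \label{eq:sol}
  x(t)=\xi+\int_{t_0}^tF_\phi x(s)\,ds,\qquad t\in J .
\end{align}
No existence theorem will be needed, because existence is a hypothesis of the main result. Uniqueness is obtained along the way (Remark~\ref{rem:unique}).

\section{Forward Completeness and Bounded Reachability Sets}
\label{sec:FCandBRS}

This section first shows that a weakly-* small change of history has a small integrated effect along a fixed trajectory. It then shows that a small integrated effect keeps the solutions close. Compactness completes the proof.

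\begin{defin}
System \eqref{eq:system} is FC if it has a solution on $[t_0,\infty)$ for every $t_0\ge0$ and $(\xi,\phi)\in\R^n\times L^\infty$. It has BRS if it is FC and, for all $0\le t_0<T$ and $R>0$, the solutions starting at time $t_0$ from $B_R^n\times B_R^{L^\infty}$ have a common bound on $[t_0,T]$.
\end{defin}

\subsection{Weak-* Convergence along a Fixed Trajectory}

Write ``$\phi^k\wto\phi^0$ in $B_R^{L^\infty}$'' if $\phi^0,\phi^1,\ldots$ lie in this ball and
\begin{align*}
  \int_{-\md}^0g(r)^T[\phi^k(r)-\phi^0(r)]\,dr\to0\quad\text{for all }g\in L^1 .
\end{align*}
The only fact needed from functional analysis is the sequential Banach--Alaoglu theorem: every sequence in $B_R^{L^\infty}$ has a subsequence that converges in this sense to an element of $B_R^{L^\infty}$ \cite[Corollary~3.30 and Proposition~3.13]{Bre11}.

\begin{as}
\label{as:weak}
For every $R>0$, the following hold.
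\begin{enumerate}[a)]
\item For each $T>0$ there is a set $Z$ of measure zero such that, if $t\in[0,T]\setminus Z$ and $\phi^k\wto\phi^0$ in $B_R^{L^\infty}$, then
\begin{align*}
  \sup_{|\zeta|\le R}|f(t,\zeta,\phi^k)-f(t,\zeta,\phi^0)|\to0 .
\end{align*}
\item If $t_0\ge0$, $x:[t_0,t_0+\md]\to B_R^n$ is continuous, $\phi^k\wto\phi^0$ in $B_R^{L^\infty}$ and $\xx^k=\phi^k\conc x$, then the functions
\begin{equation}
  \label{eq:bk}
  \begin{split}
  b_k(s):={}&f(s,\xx^k(s-\tau_{0:\ell}),\xx^0_s)\\
  &-f(s,\xx^0(s-\tau_{0:\ell}),\xx^0_s)
  \end{split}
\end{equation}
have integrals $\int_{t_0}^tb_k(s)\,ds$ that exist and tend to $0$ uniformly in $t\in[t_0,t_0+\md]$.
\end{enumerate}
\end{as}

\begin{rem}
\label{rem:as}
This is \cite[Assumption~III.7]{HM26} for the family $\{f\}$, except that the limit in a) is there also required to be uniform in $t\in[0,T]\setminus Z$. As in the proof of \cite[Lemma~A.1]{HM26}, the set $Z$ is chosen once $R$ and $T$ are given. Appendix~\ref{app:null} shows that the theorem would be false if $Z$ could depend on the sequence.
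\end{rem}

\begin{lem}
\label{lem:fixed}
Let Assumptions~\ref{as:Lip} and~\ref{as:weak} hold, let $0\le t_0<T$, let $x:[t_0,T]\to\R^n$ be continuous, and let $\phi^k\wto\phi^0$ in $B_R^{L^\infty}$. Then, uniformly in $t\in[t_0,T]$,
\begin{align*}
  \int_{t_0}^t[F_{\phi^k}x(s)-F_{\phi^0}x(s)]\,ds\to0 .
\end{align*}
\end{lem}

\begin{proof}
Extend $x$ beyond $T$ by the constant $x(T)$, enlarge $R$ so that $|x|\le R$, and put $\xx^k=\phi^k\conc x$. The integrand is $a_k+b_k$, with $b_k$ as in \eqref{eq:bk} and
\begin{align*}
  a_k(s):={}&f(s,\xx^k(s-\tau_{0:\ell}),\xx^k_s)\\
  &-f(s,\xx^k(s-\tau_{0:\ell}),\xx^0_s).
\end{align*}
Both terms vanish for $s\ge t_0+\md$, so it suffices to work on $[t_0,t_0+\md]$. There, Assumption~\ref{as:weak}b) takes care of $b_k$.

For $a_k$, fix $s=t_0+q$ with $0\le q\le\md$. For every $g\in L^1$,
\begin{multline*}
  \int_{-\md}^0g(r)^T[\xx^k_s(r)-\xx^0_s(r)]\,dr\\
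  =\int_{q-\md}^0g(r-q)^T[\phi^k(r)-\phi^0(r)]\,dr\to0 .
\end{multline*}
Thus $\xx^k_s\wto\xx^0_s$ in $B_R^{L^\infty}$, and Assumption~\ref{as:weak}a) gives $a_k(s)\to0$ for almost every $s$. The function $a_k$ is measurable because $a_k+b_k$ and $b_k$ are, and $|a_k|\le2R\,L(R,t_0+\md)$ almost everywhere. By dominated convergence, $\int_{t_0}^{t_0+\md}|a_k(s)|\,ds\to0$.
\end{proof}

\subsection{Closeness of Solutions}

The next estimate uses the Lipschitz condition only on a ball determined by $R$ and a reference solution $x^0$. No bound on the other solution is assumed.

\begin{lem}
\label{lem:close}
Let Assumption~\ref{as:Lip} hold, let $R>0$, and let $x^0$ be a solution on $[t_0,T]$ from $(\xi^0,\phi^0)$. Take $\rho\ge R+1+\max|x^0|$, $L=L(\rho,T)$ and $0<\varepsilon\le1$. Let $(\xi,\phi)\in\R^n\times B_R^{L^\infty}$ be such that the residual
\begin{align}
  \label{eq:residual}
  d(t):=\xi-\xi^0+\int_{t_0}^t[F_\phi x^0(s)-F_{\phi^0}x^0(s)]\,ds
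\end{align}
satisfies $|d|<\varepsilon e^{-L(T-t_0)}$ on $[t_0,T]$. Then every solution $x$ from $(\xi,\phi)$ on an interval $J\subset[t_0,T]$ satisfies $|x-x^0|<\varepsilon$ on $J$.
\end{lem}

\begin{proof}
By \eqref{eq:sol},
\begin{align}
  \label{eq:diff}
  x(t)-x^0(t)=d(t)+\int_{t_0}^t[F_\phi x(s)-F_\phi x^0(s)]\,ds .
\end{align}
Let $w(t)=\varepsilon e^{-L(T-t)}\le\varepsilon$. It suffices to show that $|x-x^0|<w$ on $J$. This holds at $t_0$. If it fails somewhere, there is a first time $t_1$ at which $|x-x^0|=w$.

For $s\in[t_0,t_1]$, the functions $\phi\conc x$ and $\phi\conc x^0$ are bounded by $\rho$ up to time $s$. They agree before $t_0$ and, since $w$ is nondecreasing, differ by at most $w(s)$ on $[t_0,s]$. Hence $|F_\phi x(s)-F_\phi x^0(s)|\le Lw(s)$ for almost every such $s$, and \eqref{eq:diff} gives
\begin{align*}
  w(t_1)<w(t_0)+\int_{t_0}^{t_1}Lw(s)\,ds=w(t_1),
\end{align*}
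a contradiction.
\end{proof}

\begin{rem}
\label{rem:unique}
If $(\xi,\phi)=(\xi^0,\phi^0)$, then $d=0$ and $\varepsilon$ can be arbitrarily small. Solutions are therefore unique where they exist, and may be denoted by $x(\,\cdot\,;t_0,\xi,\phi)$.
\end{rem}

\subsection{Bounded Reachability Sets}

\begin{thm}
\label{thm:brs}
Let $f$ satisfy Assumptions~\ref{as:Lip} and~\ref{as:weak}, and let $0\le t_0<T$ and $R>0$. If \eqref{eq:system} has a solution on $[t_0,T]$ from every $(\xi,\phi)\in B_R^n\times B_R^{L^\infty}$, then
\begin{align}
  \label{eq:brs}
  \sup_{t\in[t_0,T],\ \xi\in B_R^n,\ \phi\in B_R^{L^\infty}}|x(t;t_0,\xi,\phi)|<\infty .
\end{align}
\end{thm}

\begin{proof}
Otherwise there are solutions $x^k$ on $[t_0,T]$, from $(\xi^k,\phi^k)\in B_R^n\times B_R^{L^\infty}$, with $\max|x^k|\to\infty$. Pass to a subsequence along which $\xi^k\to\xi^0$ in $B_R^n$ and $\phi^k\wto\phi^0$ in $B_R^{L^\infty}$. By hypothesis, there is a solution $x^0$ on $[t_0,T]$ from $(\xi^0,\phi^0)$. By Lemma~\ref{lem:fixed} with $x=x^0$, the residuals \eqref{eq:residual} of $(\xi^k,\phi^k)$ tend to $0$ uniformly. Lemma~\ref{lem:close} with $\varepsilon=1$ then gives $\max|x^k|<1+\max|x^0|$ for all large $k$, a contradiction.
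\end{proof}

\begin{cor}
\label{cor:brs}
Under Assumptions~\ref{as:Lip} and~\ref{as:weak}, system \eqref{eq:system} is FC if and only if it has BRS.
\end{cor}

\begin{proof}
BRS includes FC by definition. Under FC, Theorem~\ref{thm:brs} applies for all $t_0$, $T$ and $R$.
\end{proof}

In \cite[Theorem~III.11]{HM26}, the infimum of the maximal existence times over $B_R^n\times B_R^{L^\infty}$ is assumed to exceed $T$, so that each of these solutions exists on $[t_0,T]$. In view of Remark~\ref{rem:as}, that theorem is contained in Theorem~\ref{thm:brs}, and \cite[Corollary~III.12]{HM26} is contained in Corollary~\ref{cor:brs}.

\subsection{Discussion}
\label{sec:discussion}

The proof in \cite{HM26} ends with the same extraction of a subsequence. It gets there through four steps that are absent here.
\begin{enumerate}[1)]
\item The weak-* topology is metrized on balls by means of a countable dense set of test functions.
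\item The convergence of $\xx^k_s$ to $\xx^0_s$ in this metric is shown to be uniform in $s$, using compactness of the set of shifts and continuity of translations in $L^1$ \cite[Lemma~III.5]{HM26}.
\item A further compactness argument gives $f$ a modulus of continuity in this metric that is common to almost all times \cite[Claim~1]{HM26}.
\item The function $f$ is multiplied by a smooth cutoff. The existence theory is applied to the resulting system, its solutions are compared by Gronwall's inequality, and they are then identified with those of the original system \cite[proof of Proposition~III.9]{HM26}.
\end{enumerate}

Steps 1)--3) serve to prove that $a_k\to0$ in the essential supremum norm. Lemma~\ref{lem:fixed} needs only $\int|a_k|\to0$. Step 4) supplies a common Lipschitz constant for solutions not yet known to be bounded. In Lemma~\ref{lem:close}, that constant is used only before the first crossing, where the bound holds by definition.

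The conclusion of step 3) can in fact fail under the present hypotheses. Take $n=\ell=1$, $\md=1$, and
\begin{align*}
  f(t,\zeta,\phi)=\int_{-1}^0\sin(r/t)\,\phi(r)\,dr,\qquad t>0,
\end{align*}
with $f=0$ at $t=0$. Assumptions~\ref{as:Lip} and~\ref{as:weak} hold. However, the functions $\phi^k(r)=\sin(kr)$ converge weakly-* to $0$, while $f(1/k,\zeta,\phi^k)\to1/2$. Since $f$ is continuous in $t>0$, removing a set of times of measure zero does not restore uniformity.

The convergence of solutions is stated in \cite{HM26} for families of systems, although the main theorem there uses a single system. Appendix~\ref{app:families} shows that steps 1)--4) are not needed for the corresponding estimate for families either.

\section{Conclusions}
\label{sec:conclusions}

For mixed-delay systems satisfying Assumptions~\ref{as:Lip} and~\ref{as:weak}, the existence on a compact interval of all solutions from a closed ball of $\R^n\times L^\infty$ was shown to imply their uniform boundedness on that interval. This recovers the theorem of Haimovich and Mancilla-Aguilar from dominated convergence, a first-crossing estimate and weak-* sequential compactness. The argument also shows that the weak-* continuity of the distributed-delay term need not be uniform in time.

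\appendices
\section{The Exceptional Set of Times}
\label{app:null}

This example shows that the set $Z$ in Assumption~\ref{as:weak}a) cannot be allowed to depend on the sequence $\{\phi^k\}$, even if the convergence is uniform outside $Z$.

Let $n=\ell=1$ and $\md=1$. Choose distinct numbers $c_m\in(-3/4,-1/2)$, $m\in\N$, and put $\sigma_m(r)=\sgn(r-c_m)$. With $u^+=\max\{u,0\}$, define for $0\le t\le1/4$
\begin{align*}
  \beta_m(t,\psi)&=\Big(1-\esssup_{-1\le r\le-1/2}|\psi(r)-\sigma_m(t+r)|\Big)^+,\\
  f(t,\zeta,\psi)&=\sup_{m\in\N}\ \beta_m(t,\psi)\min\{\zeta_0^2,m\},
\end{align*}
where $\zeta=(\zeta_0,\zeta_1)$. Set $f=0$ for $t>1/4$.

Assumption~\ref{as:Lip} holds with $L=2R+R^2$. Its measurability requirement is met because the essential supremum of $|\xx-\sigma_m|$ over $[t-1,t-1/2]$ is lower semicontinuous in $t$. Assumption~\ref{as:weak}b) holds because $f$ does not depend on $\zeta_1$.

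If $\beta_m(t,\psi)>0$, then $\sgn\psi(r)=\sgn(t+r-c_m)$ almost everywhere on $[-1,-1/2]$, and the point $c_m-t$ where the sign changes is interior to this interval. For given $\psi$ and $m$, this happens for at most one $t$. Hence, for any sequence $\phi^0,\phi^1,\ldots$, all the functions $f(t,\cdot,\phi^k)$ vanish when $t$ is outside a countable set. So a) holds, uniformly in $t$, with a set $Z$ that depends on the sequence.

Now take $t_0=0$. For $t\le1/4$, the value $\beta_m(t,\xx_t)$ depends on $\phi$ but not on $x$. It can be positive only if $\sgn\phi=\sigma_m$ almost everywhere on $(-3/4,-1/2)$, which is true for at most one $m$. For each $\phi$, system \eqref{eq:system} is therefore an ordinary differential equation whose right-hand side is measurable in $t$, bounded, and globally Lipschitz in $x$. All its solutions exist on $[0,\infty)$.

However, for $\xi=4$, $\phi=\sigma_m$ and $m>16$, the equation on $[0,1/4]$ is $\dot x=\min\{x^2,m\}$. Its solution equals $4/(1-4t)$ until it reaches $\sqrt m$, which occurs before $t=1/4$. Thus \eqref{eq:brs} fails for $R=4$ and $T=1/4$.

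\section{Families of Systems}
\label{app:families}

Let $\F$ be a set of functions satisfying Assumptions~\ref{as:Lip} and~\ref{as:weak} uniformly, in the sense of \cite{HM26}. That is, the constants $L(R,T)$ and the bounds on $f(\cdot,0,0)$ are common to all $f\in\F$, the limit in a) is uniform over $f\in\F$ and $t\in[0,T]\setminus Z_f$, and the limit in b) is also uniform over $f\in\F$. The sets $Z_f$ of measure zero may depend on $f$. The following is the estimate of \cite[Proposition~III.9]{HM26}, stated on the intervals where the solutions exist.

\begin{prop}
Let $\F$ be as above, $\xi^k\to\xi^0$, and $\phi^k\wto\phi^0$ in $B_R^{L^\infty}$. Suppose that the solutions $x^0_f$, $f\in\F$, from $(\xi^0,\phi^0)$ exist on $[t_0,T]$ and have a common bound there. Then for each $\varepsilon\in(0,1]$ there is $j$ such that, for all $k\ge j$ and $f\in\F$, every solution $x^k_f$ from $(\xi^k,\phi^k)$ on an interval $J\subset[t_0,T]$ satisfies $|x^k_f-x^0_f|<\varepsilon$ on $J$.
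\end{prop}

\begin{proof}
In Lemma~\ref{lem:close}, $\rho$ and $L$ can be chosen independently of $f$. It therefore suffices to show that the residuals \eqref{eq:residual} tend to $0$ uniformly in $t$ and $f$. If they do not, then along a subsequence there are $f_k\in\F$ for which the supremum norm of the $k$-th residual stays bounded away from $0$.

The functions $x^0_{f_k}$ have a common bound and a common Lipschitz constant. By the Arzel\`a--Ascoli theorem, a further subsequence converges uniformly to a continuous $x$. Replacing $x^0_{f_k}$ by $x$ in \eqref{eq:residual} changes the residual by at most $2L(T-t_0)\max|x^0_{f_k}-x|$, which tends to $0$.

After this replacement, the proof of Lemma~\ref{lem:fixed} applies with $f_k$ in place of $f$ in $a_k$ and $b_k$. Indeed, the integrals of $b_k$ tend to $0$ uniformly by the uniform version of b). The $a_k$ have a common essential bound, and $a_k(s)\to0$ outside $\bigcup_kZ_{f_k}$, which has measure zero. So the residuals tend to $0$ uniformly along the subsequence, a contradiction.
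\end{proof}

\begin{thebibliography}{11}

\bibitem{Art75}
Z.~Artstein.
\newblock Continuous dependence on parameters: on the best possible results.
\newblock {\em J. Differential Equations}, 19:214--225, 1975.

\bibitem{Bre11}
H.~Brezis.
\newblock {\em Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
\newblock Springer, 2011.

\bibitem{BCMW24}
L.~Brivadis, A.~Chaillet, A.~Mironchenko, and F.~Wirth.
\newblock Forward completeness implies bounded reachable sets for time-delay systems on the state space of essentially bounded measurable functions.
\newblock {\em IEEE Control Systems Letters}, 2024. arXiv:2403.06543.

\bibitem{HM26}
H.~Haimovich and J.~L. Mancilla-Aguilar.
\newblock Time-delay systems with discrete and distributed delays: discontinuous initial conditions and reachability sets.
\newblock arXiv preprint, March 2026.

\bibitem{KPCW22}
I.~Karafyllis, P.~Pepe, A.~Chaillet, and Y.~Wang.
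\newblock Is global asymptotic stability necessarily uniform for time-invariant time-delay systems?
\newblock {\em SIAM J. Control Optim.}, 60(6):3237--3261, 2022.

\bibitem{KK55}
M.~A. Krasnosel'ski\u{\i} and S.~G. Kre\u{\i}n.
\newblock On the principle of averaging in nonlinear mechanics (in Russian).
\newblock {\em Uspekhi Mat. Nauk}, 10:147--152, 1955.

\bibitem{LSW96}
Y.~Lin, E.~D. Sontag, and Y.~Wang.
\newblock A smooth converse Lyapunov theorem for robust stability.
\newblock {\em SIAM J. Control Optim.}, 34(1):124--160, 1996.

\bibitem{LNO19}
I.~P. Longo, S.~Novo, and R.~Obaya.
\newblock Topologies of continuity for Carath\'eodory delay differential equations with applications in non-autonomous dynamics.
\newblock arXiv:1901.03113, 2019.

\bibitem{MH24}
J.~L. Mancilla-Aguilar and H.~Haimovich.
\newblock Forward completeness does not imply bounded reachability sets and global asymptotic stability is not necessarily uniform for time-delay systems.
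\newblock {\em Automatica}, 2024. arXiv:2308.07130.

\bibitem{Son98}
E.~D. Sontag.
\newblock {\em Mathematical Control Theory: Deterministic Finite Dimensional Systems}.
\newblock Springer, second edition, 1998.

\bibitem{Wal70}
W.~Walter.
\newblock {\em Differential and Integral Inequalities}.
\newblock Springer, 1970.

\end{thebibliography}

\end{document}
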